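# On the Hardness of Distance-Bounded Congestion Games: A Proof by Arithmetic Progressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Yang, Jia, and Rinard that finding a pure Nash equilibrium of the *Distance-bounded Network Congestion game (DNC)* is PLS-complete. The reduction starts directly from local Max-Cut. Players jump along the integers and pay for the square of each jump. Since the number of jumps is bounded, a single identity shows that every best response is an arithmetic progression. The same construction handles the variant with default action. Finally, we give a short derivation of their formula for the equilibrium welfare of the two-player alternating ordering game, under their original conditions on the payoffs.

**Keywords:** Congestion game · PLS-completeness · Player capability.

## 1 Introduction

In a network congestion game, each player chooses a path, and the delay of an edge depends on how many players use it. If all players have the same source and sink, a pure Nash equilibrium (PNE) can be found in polynomial time [5]. Yang, Jia, and Rinard [12] model limited player capability by bounding the number of edges in a path. Their main hardness theorem states that this bound makes the problem PLS-complete.

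Their proof, the only earlier one we know, reduces from quadratic threshold games, whose hardness in turn comes from Max-Cut [1]. It uses the triangular grid of Ackermann, Röglin, and Vöcking [1] with row-dependent edge lengths, and adds an entrance, a bypass, and an exit for each player. The lengths must be calibrated against one another. Separate arguments then show that players take distinct entrances, reach the matching exits, and have just two routes in between.

We replace the grid by a line. The cheapest way to travel from $0$ to $hp$ in at most $h$ jumps, when a jump of size $a$ costs $a^2$, is to visit the multiples of $p$. For primes $p,q\le h$, the point $pq$ lies on the routes of $p$ and $q$ and on the route of no other prime. Every pair of routes therefore has a private meeting point, which is all that is needed to encode Max-Cut.

**Summary of contributions:**

- We prove that DNC is PLS-complete [12, Theorem 1]. The proof has no intermediate game, grid, bypass edges, or edge lengths to calibrate. One sum of squares excludes all unintended paths, and the only hardness result we assume is that of local Max-Cut.
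- We obtain PLS-completeness with default action [12, Theorem 5] from the same network, with no auxiliary vertices.
- We reprove the welfare formula for the alternating ordering game [12, Theorem 16] on its full range $0<\rho<1/2$, $-2+\rho<\mu<-\rho$. Shifting a set by one position replaces the induction and the interval constructions of the original proof.

We do not revisit the NP-hardness results or the capability preference conditions of [12].

**Additional related work.** Encoding a cut by one player per vertex is standard, as is using an expensive resource to give identical players distinct roles [5, 10]. Confining players to prescribed paths by large constant delays, and placing a resource where two such paths cross, are ideas from [1]. Recent reductions for other routing games continue to adapt the network of [1]; see [2, 6]. Forcing straight paths by convexity is familiar from lower bounds for distance preservers and hopsets [3, 4]. In particular, Bodwin and Hoppenworth [3] use squared edge weights in a layered graph. Our contribution is to let the distance bound take the place of the layers and to let unique factorization arrange the crossings.

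Jia, Rinard, and Yang [7] analyze a variant of the alternating ordering game with unequal capabilities. Their variant omits the last two gold sites and assumes $\rho<-\mu<1$. The first step of our proof in Section 3, which locates the line changes of a best response, appears in both [7] and [12].

## 2 Distance-bounded network congestion game

**Definition 1 ([12]).** A DNC instance consists of:

- a directed graph $(\mathcal V,\mathcal E)$ with source $s$ and sink $t$;
- $n$ players and a distance bound $b\in\mathbb N$;
- a non-decreasing delay function $d_e$ for each edge $e$, such that $\sum_{e\in\mathcal C}d_e(1)\ge0$ for every cycle $\mathcal C$.

A strategy is a simple $s$–$t$ path with at most $b$ edges. If $x_e$ players use edge $e$, a player's delay is the sum of $d_e(x_e)$ over their path. A PNE is a profile in which no player can lower their delay by changing path.

As usual, the input lists the rational values $d_e(1),\dots,d_e(n)$. Membership in PLS [8] follows by the standard argument, also used in [12].

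**Lemma 1.** *DNC belongs to PLS.*

*Proof.* When one player changes path, Rosenthal's potential [9], $\sum_e\sum_{j=1}^{x_e}d_e(j)$, changes by exactly the change in that player's delay. Its local minima are thus the PNEs, and it remains to compute a best response.

Give edge $e$ the weight $d_e(y_e+1)$, where $y_e$ counts the other players on $e$. The Bellman–Ford recurrence finds a cheapest $s$–$t$ walk with at most $\min(b,|\mathcal V|-1)$ edges. No cycle has negative weight, so deleting cycles leaves a cheapest strategy. The same computation finds an initial strategy or detects that none exists. ∎

In *local Max-Cut*, we are given non-negative integer weights $w_{uv}=w_{vu}$ on pairs of distinct vertices of $\{1,\dots,n\}$. We seek sides $\sigma_1,\dots,\sigma_n\in\{0,1\}$ such that moving one vertex cannot increase the weight of the cut, that is,

$$\sum_{u\ne v:\ \sigma_u=\sigma_v}w_{uv}\ \le \sum_{u\ne v:\ \sigma_u\ne\sigma_v}w_{uv}\qquad\text{for every }v. \tag{1}$$

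Schäffer and Yannakakis [11] proved that this problem is PLS-complete.

**Theorem 1.** *DNC is PLS-complete, even on acyclic networks with non-negative integer delays.*

*Proof.* By Lemma 1, it suffices to reduce from local Max-Cut.

Let $P$ be the set of the first $2n$ primes, labeled $p_{v,\sigma}$ with $1\le v\le n$ and $\sigma\in\{0,1\}$. Put $h=\max P$ and $R=1+\sum_{u<v}w_{uv}$. Give each integer $1\le x\le h^2$ the *penalty*

$$\pi(x)=\begin{cases}R&\text{if }x=p_{v,\sigma}\,p_{v,\tau}\quad(\sigma=\tau\text{ allowed}),\\ w_{uv}&\text{if }x=p_{u,\sigma}\,p_{v,\sigma}\text{ with }u\ne v,\\ 0&\text{otherwise.}\end{cases}$$

This is well defined by unique factorization. Put $K=1+\sum_x\pi(x)$.

The network has a source $s=0^+$, a sink $t$, and vertices $x^-,x^+$ for $1\le x\le h^2$. Its edges are as follows.

| Edge | Range | Delay |
|---|---|---|
| jump $(x^+,y^-)$ | $0\le x<y\le h^2$ | $K(y-x)^2$ |
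| station $(x^-,x^+)$ | $1\le x\le h^2$ | $0$ for one player, $\pi(x)$ for two or more |
| exit $((hp)^+,t)$ | $p\in P$ | $K(h^3-hp^2)$ |

There are $n$ players, and $b=2h+1$. An $s$–$t$ path with $k$ jumps has $2k+1$ edges, so the strategies are the paths with at most $h$ jumps. Chebyshev's bound gives $h=O(n\log n)$, so the construction takes polynomial time. Fix a PNE.

**Step 1: every player follows a progression.** Call the total delay on the jumps and the exit of a strategy its *toll*. Suppose the strategy exits at $hp$. List its jump sizes as $a_1,\dots,a_h$, padding with zeros if necessary. Since $\sum_i a_i=hp$, the toll is

$$K\Big(\sum_{i=1}^h a_i^2+h^3-hp^2\Big)=Kh^3+K\sum_{i=1}^h(a_i-p)^2. \tag{2}$$

Thus the path $Q_p$ through the stations $p,2p,\dots,hp$ has toll $Kh^3$ for every $p\in P$. All other strategies have toll at least $Kh^3+K$. The penalties sum to less than $K$, so every player uses some $Q_p$.

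These paths have equal tolls, so from now on we compare only penalties. For $p,q\in P$, station $pq$ lies on $Q_p$ and $Q_q$ because $p,q\le h$. It lies on no other $Q_r$, since that would require $r\mid pq$. Say that a player on $Q_{p_{v,\sigma}}$ *chooses vertex $v$ and side $\sigma$*.

**Step 2: every vertex is chosen once.** If two players choose the same vertex, they share a station of penalty $R$, and some vertex $v$ is chosen by nobody. By switching to $v$, either player would pay penalties of at most $\sum_{u\ne v}w_{uv}<R$. This contradicts equilibrium. Hence each vertex $v$ is chosen by exactly one player, whose side we call $\sigma_v$.

**Step 3: the cut is locally optimal.** The penalties paid by the player at $v$ sum to the left side of (1). After changing sides, they would sum to the right side. Equilibrium therefore gives (1).

The cut can be read from the profile in polynomial time, and profiles not of this form can be mapped to any fixed cut. This completes the PLS-reduction. ∎

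*Remark.* The distance bound is used exactly once, to list the jumps as $h$ numbers in (2). Without it, players would take jumps of size one. The shorter argument comes with a larger network: it has $O(n^4\log^4 n)$ edges, compared with $O(n^3)$ in [12].

### 2.1 Distance-bounded network congestion game with default action

**Definition 2 ([12]).** In *DNC with default action (DncDa)*, edges have length $0$ or $1$, and $b$ bounds the total length of a strategy. Every vertex other than $s$ and $t$ has exactly one outgoing edge of length $0$. Edges leaving $s$ have length $1$, and the edges of length $0$ contain no cycle.

**Theorem 2.** *DncDa is PLS-complete.*

*Proof.* For membership, let the recurrence in Lemma 1 record both the number of edges, up to $|\mathcal V|-1$, and the total length, up to $\min(b,|\mathcal V|-1)$.

For hardness, take the network of Theorem 1. Add an exit of delay $Kh^3+K$ at each $x^+$ with $x\ge1$ that has none. Give jumps length $1$, give stations and exits length $0$, and set $b=h$. This is a DncDa instance whose strategies are again the paths with at most $h$ jumps. A strategy using a new exit has toll at least $Kh^3+K$, so Steps 1–3 apply unchanged. ∎

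## 3 Case study: alternating ordering game

We now turn to the result with the longest proof in [12]. This section is independent of Section 2.

**Definition 3 ([12]).** The *alternating ordering game* has two players, two lines numbered $0$ and $1$, and one resource at each position $x\in\{0,\dots,4M+1\}$:

| $x \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Resource | gold | gold | mine | mine |
| Line | 1 | 0 | 1 | 0 |

At capability $b\ge1$, a strategy selects a line at every position and changes line at most $b-1$ times. It covers the resources on the selected lines. A gold site pays $1$ to a player who covers it alone, and $\rho$ to each player if both cover it, where $0<\rho<1/2$. A mine pays $\mu<0$ to each player who covers it. Players maximize their payoffs, and social welfare is the sum of the two payoffs.

**Theorem 3.** *If $-2+\rho<\mu<-\rho$, every PNE at capability $b$ has social welfare*

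$$W(b)=\begin{cases}(2M+1)(1+\mu)+2(1-\rho)+(2\rho-\mu-1)b&\text{if }b\le2M+1,\\ (4M+4)\rho&\text{if }b\ge2M+2.\end{cases}$$

*Proof.* Put $m=-\mu$, $L=2M+1$, and $k=2M+2-b$. The hypothesis says that $\rho<m<2-\rho$.

**Strategies as sets.** Group the positions into *blocks*

$$\{0\},\ \{1,2\},\ \{3,4\},\ \dots,\ \{4M-1,4M\},\ \{4M+1\},$$

numbered $0,\dots,L$. Blocks $0$ and $L$ are *ends*, and the others are *inner*. Each block contains one gold site, and its line alternates from block to block. Each inner block also contains a mine on the opposite line.

A best response never changes line inside a block. If it did, following the gold's line throughout that block would increase the payoff while removing one line change and creating at most one. We can therefore describe a best response by the set $A$ of blocks whose gold it misses. Conversely, every set of blocks describes a choice of lines that is constant on each block.

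The player stays on the same line between two consecutive blocks exactly when one of them is in $A$ and the other is not. Let $\partial A$ count such pairs. There are $L-\partial A$ line changes, so $A$ is feasible if and only if $\partial A\ge k$.

Let $B$ be the opponent's set. Compared with missing nothing, the player suffers the *loss*

$$\rho\,|A|+(1-\rho)\,|A\cap B|+m\,|A\setminus\{0,L\}|. \tag{3}$$

This increases strictly when a block is added to $A$, so best responses are inclusion-minimal feasible sets. If $k\le0$, both players choose the empty set, and the welfare is $(4M+4)\rho$. Assume from now on that $k\ge1$.

Deleting a block that has a neighbor in $A$ cannot decrease $\partial A$, so a minimal feasible set has no consecutive blocks. Say that a set without consecutive blocks has *type* $(i,e)$ if it contains $i$ inner blocks and $e$ ends. Then $\partial A=2i+e$. Minimality forces either $2i+e=k$, or $e=0$ and $2i=k+1$.

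**The shift.** Let $B$ be nonempty, without consecutive blocks, and with $L\notin B$. Form $B'$ by moving its largest element to $L$ and every other element one step to the right. Then $B'$ is disjoint from $B$ and has type $(|B|-1,1)$.

Let $(A,B)$ be a PNE. We claim that $A$ and $B$ are disjoint and that their union consists of both ends and $k-1$ inner blocks.

**Case 1: $k=2r+1$.** The possible types are $(r,1)$ and $(r+1,0)$. Thus $B$ has $r+1$ elements and omits an end. The reflection $j\mapsto L-j$ preserves feasibility and (3), so we may assume that $L\notin B$. The response $B'$ is feasible and loses $(r+1)\rho+rm$. By (3), $A$ can do as well only if it has type $(r,1)$ and is disjoint from $B$. Exchanging the players shows that $B$ also has type $(r,1)$, which proves the claim.

**Case 2: $k=2r$.** The possible types are $(r,0)$ and $(r-1,2)$. Suppose both sets have type $(r-1,2)$. They share both ends, so $A$ loses at least $2+(r-1)(\rho+m)$. Deleting $L$ from $B$ and moving the rest one step to the right gives a response of type $(r,0)$ disjoint from $B$. It loses $r(\rho+m)$, which is smaller because $\rho+m<2$. This contradicts equilibrium.

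We may therefore assume that $B$ has type $(r,0)$. Every element of $B'$ is then at least $2$, so $B'\cup\{0\}$ has type $(r-1,2)$ and is disjoint from $B$. It loses $(r+1)\rho+(r-1)m$, which is less than $r(\rho+m)$ because $\rho<m$. By (3), $A$ can do as well only if it has type $(r-1,2)$ and is disjoint from $B$. The claim follows.

**The welfare.** Each of the $k+1$ blocks in $A\cup B$ contributes $1$ from its gold, and the $k-1$ inner ones also contribute $\mu$ each. Each of the remaining $b-1$ blocks contributes $2\rho$. Hence

$$W(b)=(k+1)+(k-1)\mu+2\rho(b-1).$$

Substituting $k=2M+2-b$ gives the stated formula. ∎
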